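# Homogeneity tests with nonignorable nonresponse using callback data: a Wilks theorem and minimax rates without a parametric response model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Callback data make it possible to compare outcome distributions when nonresponse is nonignorable. The existing empirical likelihood ratio test for this problem requires the log-odds of response to be linear in a known basis. We let the log-odds be an unknown function of the outcome, different in each population, and restrict only the first two contact attempts. For any fixed number of samples, we construct an empirical likelihood ratio statistic with a chi-square null limit and power against root-$N$ alternatives. No smoothness of the outcome distributions is needed, and the response probability need only have finite $p$-variation for some $p<4$. No test has both properties when $p\ge4$. We then determine the minimax separation rate for testing the equality of two Hölder densities. It equals the complete-data rate exactly when the smoothness of the response function reaches an explicit threshold.

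**Keywords:** Callback data; Empirical likelihood; Minimax testing; Nonignorable unit nonresponse; Wilks theorem

## 1. Introduction

Surveys are often used to decide whether an outcome, such as income, has the same distribution in different populations. The comparison is difficult when the chance of responding depends on the outcome. Identical populations can then produce different distributions among respondents, so that tests designed for complete data lose their level.

Callback data, which record the attempt at which each unit responded, help to remove this bias. Alho [1] introduced a logistic model with an outcome effect shared across attempts, and one-sample likelihood inference under it was developed in [2,3]. The work closest to ours is Wang, Yu, Wang and Li [4]. They combined Alho's model with a density ratio model (DRM) and proved that the resulting two-sample empirical likelihood ratio (ELR) statistic has a $\chi^2_q$ null limit. Their theorem requires a correct parametric form for the outcome effect, and their test is directed at a $q$-dimensional family of alternatives. They name misspecified callback models and multiple populations as topics for further work. Miao et al. [5] proved that identification needs only an outcome effect common to the first two attempts, whatever its form. They also developed the efficiency theory, and estimators based on working models.

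Our tools come from nonparametric inference. Second-order bias correction, and a threshold at smoothness $1/4$, are familiar from functional estimation [6–9]. That a rough mean can imitate a change in variance underlies lower bounds for variance estimation [10–12] and for heteroskedasticity testing under fixed design [13]. Our lower bounds adapt this idea to response probabilities. With complete data, the minimax rate for testing Hölder densities is known [14,15]. We are not aware of corresponding results for callback data.

In this paper, we study homogeneity testing under the identifying assumption of [5], with no working model for the outcome effect. We make three contributions. First, we prove a Wilks theorem, including the limit under local alternatives, for several samples and for response probabilities of finite $p$-variation with $p<4$. Second, we show that the exponent 4 is sharp. Third, for $t$-Hölder densities with $t\ge1/4$ and $s$-Hölder log-odds of response with $s>0$, we show that the minimax separation rate in $L_2$ is
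$$
r_N=\max\big\{N^{-2t/(4t+1)},\;N^{-4st/(4st+s+t)}\big\}. \tag{1}
$$

Section 2 gives the model, the ELR test and the three theorems. Section 3 gives an algorithm attaining (1), and Section 4 discusses what remains open. All proofs are in the supplementary material that follows Section 4.

## 2. Problem Setup and Proposed Testing Procedure

### 2.1. Problem setup

For $i=0,\ldots,G$, let $(Y_{ij},D_{ij})$, $j=1,\ldots,N_i$, be independent random samples, and put $N=\sum_iN_i$. The real-valued outcome $Y_{ij}$ has distribution $F_i$. At most $m\ge2$ attempts are made. The variable $D_{ij}$ is the attempt at which $Y_{ij}$ is obtained, and equals $m+1$ if it is never obtained. We assume $N_i/N\to\lambda_i>0$ and test
$$H_0:F_0=\cdots=F_G.$$

Let $\pi_{ik}(y)=\Pr(D_{ij}=k\mid Y_{ij}=y,D_{ij}\ge k)$. Our response model is
$$
\operatorname{logit}\pi_{i1}(y)=g_i(y),\qquad \operatorname{logit}\pi_{i2}(y)=g_i(y)-\log\gamma_i, \tag{2}
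$$
where the function $g_i$ and the number $\gamma_i>0$ are unknown. Later attempts are unrestricted. This is the stableness of resistance assumption of [5]. For every $m$, it contains the model of [4], in which $g_i(y)=\alpha_{i1}+\boldsymbol\beta_i^\top\boldsymbol r(y)$ with $\boldsymbol r$ known.

We drop the index $i$ when only one sample is involved. Put $u=e^g$, $\rho_k(y)=\Pr(D=k\mid Y=y)$ and $\rho=\rho_1+\rho_2$. Call a unit an *early respondent* if $D\le2$, and let $z=\rho_1/\rho$. Direct calculation gives
$$
\rho_1=\frac u{1+u},\quad \rho_2=\frac{u}{(1+u)(u+\gamma)},\quad z=\frac{u+\gamma}{1+u+\gamma},\quad \frac1\rho=1+\frac{\gamma(1-z)^2}{z-\gamma(1-z)}. \tag{3}
$$
The function $z$ is the regression of $I(D=1)$ on $Y$ among early respondents, so it can be estimated. As in [5], $\gamma$ is then determined by the requirement that the inverse probability weights have mean one.

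### 2.2. Proposed empirical likelihood ratio test

Choose a compact interval $\Gamma\subset(0,\infty)$, a truncation level $\tau\in(0,1]$ and a block length $\ell\ge2$. Put $\kappa=\lceil N^{1/3}\rceil\ell$. Let $\psi(x)=1/x$ for $x\ge\tau$, and $\psi(x)=\sum_{l=0}^4(\tau-x)^l/\tau^{l+1}$ for $x<\tau$. Guided by (3), define
$$\omega(z,\gamma)=1+\gamma(1-z)^2\,\psi\{z-\gamma(1-z)\}.$$
Primes on $\omega$ denote derivatives in $z$, and dots denote derivatives in $\gamma$.

In each sample, sort the early respondents by outcome, breaking ties at random, and cut the list into consecutive blocks of length $\ell$. A block $B$ is *regular* if it is complete and has at least $\kappa$ units before it. Let $Z_j=I(D_j=1)$. For a regular block, let $\hat z_B$ be the mean of $Z$ over the $\kappa$ units immediately before it. For $j\in B$, let $\bar Z_j$ be the mean of $Z$ over $B\setminus\{j\}$, and set
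$$
W_j(\gamma)=\omega(\hat z_B,\gamma)+\omega'(\hat z_B,\gamma)(Z_j-\hat z_B)+\tfrac12\omega''(\hat z_B,\gamma)(Z_j-\hat z_B)(\bar Z_j-\hat z_B). \tag{4}
$$
The other early respondents receive weight 1, and units with $D>2$ receive weight 0. The last term of (4) is a second-order correction in the sense of [8]. Because it uses neighbours in rank, no outcome density is estimated.

Let $\hat\gamma_i$ be the smallest minimiser of $|\sum_jW_{ij}(\gamma)-N_i|$ over $\Gamma$. Given a $q$-dimensional basis $\boldsymbol q(y)$, define
$$
\hat{\boldsymbol c}_i=\frac{\sum_j\dot W_{ij}(\hat\gamma_i)\boldsymbol q(Y_{ij})}{\sum_j\dot W_{ij}(\hat\gamma_i)},\qquad
\boldsymbol V_{ij}=W_{ij}(\hat\gamma_i)\{\boldsymbol q(Y_{ij})-\hat{\boldsymbol c}_i\}+\hat{\boldsymbol c}_i,
$$
with $\hat{\boldsymbol c}_i=\boldsymbol0$ if the denominator vanishes. These pseudo-values use observed outcomes only. Applying empirical likelihood to them, in the manner of [16,17], gives
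$$
\mathcal E_i(\boldsymbol\mu)=-2\sup\Big\{\sum_j\log(N_ip_{ij}):p_{ij}>0,\ \sum_jp_{ij}=1,\ \sum_jp_{ij}\boldsymbol V_{ij}=\boldsymbol\mu\Big\},
$$
where $\sup\emptyset=-\infty$. The test rejects for large values of
$$R_N=\inf_{\boldsymbol\mu}\sum_{i=0}^G\mathcal E_i(\boldsymbol\mu).$$

Write $\mathcal V_p(\pi)=\sup\sum_l|\pi(y_{l+1})-\pi(y_l)|^p$ for the $p$-variation, where the supremum is over finite increasing sequences. The triples $(F_i,g_i,\gamma_i)$ may depend on $N$, and all bounds below are uniform in $N$.

- **A1.** $\gamma_i$ stays in a compact subset of the interior of $\Gamma$, and $\Pr(D_{i1}=2)$ is bounded away from zero.
- **A2.** $\mathcal V_p(\pi_{i1})$ is bounded for some $p\in[1,4)$.
- **A3.** Each component of $\boldsymbol q$ is a difference of two monotone functions. Under $F_i$, each moment of these monotone functions and of $1/\pi_{i1}$ is bounded. The eigenvalues of $\operatorname{Var}\{\boldsymbol q(Y_{i1})\}$ are bounded away from zero.
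- **A4.** $\ell\tau^{10}\to\infty$, $\log\ell=o(\log N)$, and $N\Pr\{\pi_{i1}(Y_{i1})<(1+\gamma_i)\tau\}\to0$.

To describe the limit, define in each population
$$
W^\circ=\Big(1-\frac\gamma{u^2}\Big)I(D=1)+\Big(1+\frac\gamma u\Big)^2I(D=2),\qquad \nu=\frac1{u(1+u)},\qquad \boldsymbol c=\frac{\mathbb E(\nu\boldsymbol q)}{\mathbb E\nu},
$$
with all functions evaluated at $Y$. Let $\boldsymbol V^\circ=W^\circ(\boldsymbol q-\boldsymbol c)+\boldsymbol c$. By (3), $\mathbb E(W^\circ\mid Y)=1$. In population $i$, therefore, $\boldsymbol V^\circ$ has mean $\boldsymbol\mu_i=\int\boldsymbol q\,dF_i$ and covariance $\Sigma_i\succeq\operatorname{Var}\{\boldsymbol q(Y_{i1})\}$. Put
$$\delta_N^2=\min_{\boldsymbol\mu}\sum_iN_i(\boldsymbol\mu_i-\boldsymbol\mu)^\top\Sigma_i^{-1}(\boldsymbol\mu_i-\boldsymbol\mu).$$

**Theorem 1.** *Assume (2) and A1–A4. Under $H_0$,*
$$R_N\xrightarrow{d}\chi^2_{Gq}.$$
*More generally, if $\delta_N^2\to\delta^2<\infty$, then $R_N$ converges in distribution to the noncentral law $\chi^2_{Gq}(\delta^2)$. If $\delta_N^2\to\infty$, then $R_N\to\infty$ in probability.*

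Four comments are in order. First, the test uses neither $p$ nor a basis for $g_i$. Condition A2 allows monotone functions, step functions and, on a bounded interval, Hölder functions of any order above $1/4$. The $F_i$ may be continuous, discrete or mixed.

Second, the test has power against the alternatives considered in [4]. Let $G=1$ and $dF_1=\exp(\theta_0+\boldsymbol\theta_1^\top\boldsymbol q)\,dF_0$. Then $\boldsymbol\theta_1^\top(\boldsymbol\mu_1-\boldsymbol\mu_0)$ is the symmetrised Kullback–Leibler divergence, so the test is consistent against fixed DRM alternatives satisfying the conditions. Suppose instead that $\boldsymbol\theta_1=\boldsymbol h/\sqrt N$, with $F_0$ fixed and $\boldsymbol q$ having a finite moment generating function near zero. Then $\sqrt N(\boldsymbol\mu_1-\boldsymbol\mu_0)\to\operatorname{Var}_{F_0}(\boldsymbol q)\boldsymbol h$, and $\delta_N^2$ stays away from zero for $\boldsymbol h\ne\boldsymbol0$.

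Third, if $\pi_{i1}$ is bounded away from zero, A4 holds with a small fixed $\tau$ and $\ell=\lceil\log N\rceil$. Unbounded log-odds are also allowed. The designs simulated in [4] have $g_i(y)=\alpha_{i1}-\frac12\log y$ with exponential, gamma or log-normal outcomes. They all satisfy A1–A4 with $\tau=\exp\{-(\log N)^{2/3}\}$ and $\ell=\lceil\tau^{-10}\log N\rceil$. These are asymptotic choices, not finite-sample recommendations.

Fourth, $R_N$ differs from the statistic of [4], which may be more powerful when its parametric model is correct. Our response model is larger, but we do not claim that the regularity conditions of [4] imply A1–A4.

The next result shows that the range of $p$ in A2 cannot be extended. Take $G=1$, $q(y)=y$, $F_0$ uniform on $[0,1]$ and $dF_1\propto e^{\theta y}dF_0$. Let $\mathcal G_N(L)$ be the set of mechanisms (2) with
$$\gamma_0=\gamma_1=1,\qquad g_0=0,\qquad\|g_1\|_\infty\le1/\log N,\qquad\mathcal V_p(\pi_{11})\le L.$$

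**Theorem 2.** *Let $p\ge4$, $h>0$ and $\theta_N=hN^{-4/(4+p)}$. For every $\delta_0>0$ there is $L<\infty$ such that every sequence of tests $\Psi_N$ satisfies*
$$
\limsup_{N\to\infty}\Big\{\inf_{\mathcal G_N(L)}\mathbb E_{\theta=\theta_N}\Psi_N-\sup_{\mathcal G_N(L)}\mathbb E_{\theta=0}\Psi_N\Big\}\le\delta_0 .
$$

At $p=4$ we have $\theta_N=h/\sqrt N$. The conclusions of Theorem 1 would then give the correct level and the noncentrality $\lambda_0\lambda_1h^2/48$, whatever the value of $L$. Theorem 2 rules this out for every statistic at $p=4$, and hence for the larger classes with $p>4$.

### 2.3. Optimal testing against general alternatives

We now take $G=1$ and dispense with both the DRM and the basis $\boldsymbol q$. For a function on $[0,1]$, let $\|\cdot\|_{C^t}$ be the maximum of the supremum norms of its derivatives of orders $0,\ldots,\lceil t\rceil-1$ and the Hölder constant, with exponent $t-\lceil t\rceil+1$, of the last of them. Let $\mathcal P(s,t,L)$ consist of the triples $(f,g,\gamma)$ in which $f$ is a density on $[0,1]$ and
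$$\|f\|_{C^t}\le L,\qquad f\ge1/L,\qquad\|g\|_{C^s}\le L,\qquad1/L\le\gamma\le L.$$
With both populations ranging over this class, the risk of a test $\Psi$ at separation $r$ is
$$\mathcal R(\Psi,r)=\sup_{f_0=f_1}\mathbb E\Psi+\sup_{\|f_1-f_0\|_2\ge r}\mathbb E(1-\Psi).$$

**Theorem 3.** *Let $s>0$, $t\ge1/4$, $L\ge2$ and $\alpha\in(0,1)$, and let $r_N$ be given by (1). There are positive constants $c_*$, $C_*$ and $C_0$ such that:*

*(a) the test $\Psi_N$ of Algorithm 1, with threshold constant $C_0$, satisfies $\limsup_N\mathcal R(\Psi_N,C_*r_N)\le\alpha$;*

*(b) $\liminf_N\inf_\Psi\mathcal R(\Psi,c_*r_N)\ge1-\alpha$.*

The first term of (1) is the complete-data rate [14,15]. Nonignorable nonresponse of unknown form thus costs nothing in rate if and only if $s\ge t/(4t+1)$. This holds for every $t$ once $s\ge1/4$, even though the respondents' densities may be far rougher than the $f_i$. Below the threshold, every test loses a power of $N$.

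## 3. Computational Algorithm

This section constructs the test of Theorem 3(a). Replacing $s$ by $\min\{s,t/(4t+1)\}$ enlarges the class and leaves $r_N$ unchanged, so we assume $s\le t/(4t+1)$. With $S=1/(4s)$ and $T=1/(4t)$,
$$S\ge1+T,\qquad r_N=N^{-1/(1+S+T)}.$$

Let $a=f\rho_1$ and $b=f\rho_2$ be the observable sub-densities. Put $w=a-\gamma b=ub$ and $v=ab^2/w^2$. By (3),
$$(f-a)w=ab. \tag{5}$$
This identity is linear in $f$ and quadratic in $(a,b)$. We solve it, together with $\int f=1$, by Newton-type updates in which the quadratic terms are estimated with small bias.

An *update at accuracy $e$* uses $J=\lceil e^{-4T}\rceil$ and $K=\lceil e^{-2S}\rceil$. Its inputs are a function $\tilde f$ with values in $[0,L]$, a number $\tilde\gamma\in[1/L,L]$, the functions $\hat w,\hat v$ of a pilot member of $\mathcal P(s,t,L)$, and two fresh subsamples of size of order $N$.

From the first subsample, of size $n$, form the measures
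$$A'=n^{-1}\sum_jI(D_j=1)\delta_{Y_j},\qquad B'=n^{-1}\sum_jI(D_j=2)\delta_{Y_j},$$
and their histograms $a',b'$ on $K$ equal cells. Define $A'',B'',a'',b''$ from the second subsample in the same way. Form the signed measures
$$[ab]=b''A'+a'B''-a'b''\,dy,\qquad[aa]=a''A'+a'A''-a'a''\,dy,$$
$$H=\tilde f\,dy+\hat w^{-1}\big\{[aa]+(1-\tilde\gamma)[ab]-\tilde f\,(A'-\tilde\gamma B')\big\}.$$
Let $\{\phi_l\}$ be an orthonormal basis of the piecewise polynomials of degree less than $t$ on $J$ equal cells. For a signed measure $Q$, write $\Pi_JQ=\sum_l(\int\phi_l\,dQ)\phi_l$. The output of the update is
$$
\gamma^+=\tilde\gamma-\frac{H([0,1])-1}{\int\hat v},\qquad f^+=\Pi_J\{H+(\gamma^+-\tilde\gamma)\hat v\,dy\}. \tag{6}
$$

The algorithm uses two preliminary accuracies,
$$\eta_N=(\log N/N)^{1/(2+4S)},\qquad e_N=N^{-1/\max(2+4T,\,1+S+2T)}.$$

> **Algorithm 1.** Split each sample at random into nine parts of nearly equal size. Carry out Steps 1–3 separately for $i=0,1$.
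>
> 1. *Initialise.* From part 1, form histograms of $a$ and $b$ on $\lceil\eta_N^{-1/s}\rceil$ cells. From a finite $\eta_N$-net of $\mathcal P(s,t,L)$ in supremum norm, select the triple $(f^{(0)},g^{(0)},\gamma^{(0)})$ whose sub-densities are uniformly closest to the histograms. Use its $w,v$ as $\hat w,\hat v$ throughout.
> 2. *Refine.* Starting from $(f^{(0)},\gamma^{(0)})$, make two successive updates at accuracy $e_N$ with parts 2–5. After each, truncate $f^+$ to $[0,L]$ and $\gamma^+$ to $[1/L,L]$.
> 3. *Replicate.* From the result of Step 2, make one update at accuracy $r_N$ with parts 6–7 and, separately, one with parts 8–9. Call the untruncated outputs $\hat f_i$ and $\check f_i$.
> 4. *Test.* Reject if $U_N=\int(\hat f_1-\hat f_0)(\check f_1-\check f_0)>C_0r_N^2$.

The following proposition shows that an update contracts the error of its input.

**Proposition 1.** *Let $d=\|\tilde f-f\|_2+|\tilde\gamma-\gamma|$ and $\eta=\|\hat w-w\|_\infty+\|\hat v-v\|_\infty$. Conditionally on $(\tilde f,\tilde\gamma,\hat w,\hat v)$, and uniformly over $\mathcal P(s,t,L)$,*
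$$\|\mathbb Ef^+-f\|_2+|\mathbb E\gamma^+-\gamma|\le C\{(\eta+d)d+e\},$$
$$\operatorname{Var}(\gamma^+)+\sup_{\|\phi\|_2\le1}\operatorname{Var}\Big(\int\phi f^+\Big)\le C\Big(\frac1N+\frac K{N^2}\Big).$$

Two features of the algorithm deserve mention. First, the number of updates does not grow as $s$ decreases. Second, unlike the ELR test, it needs $(s,t,L)$, and its initial step is a finite search that we have not tried to make fast.

## 4. Concluding Remarks

Two contact attempts with a common outcome effect suffice for a chi-square calibrated homogeneity test with root-$N$ power, with no parametric form for that effect. The requirement $p<4$ is sharp. Against general smooth alternatives, the cost of not knowing the effect is given by (1).

Several questions remain. Our lower bounds concern model (2), so they do not exclude faster rates when three or more attempts are known to share the outcome effect. We have not treated $t<1/4$, adaptation to unknown $(s,t)$, or the optimal constant in the local power. The results are asymptotic, and the choice of $\ell$ and $\tau$ in moderate samples needs numerical study.

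## Supplementary Material

Throughout, $C$ denotes a positive constant that does not depend on $N$ and may change between occurrences.

### S1. Proof of Theorem 1

Lemmas S1 and S2 concern one sample, whose true intercept parameter we write as $\gamma^*$. Since $\pi_1$ takes values in $[0,1]$, we may increase $p$ and assume $3\le p<4$. The relation $1-z=(1-\pi_1)/\{1+\gamma^*(1-\pi_1)\}$ shows that $z$ is a 1-Lipschitz function of $\pi_1$. Hence $\mathcal V_p(z)\le C$.

The function $\psi$ is decreasing and four times continuously differentiable. On $[0,1]\times\Gamma$, all partial derivatives of $\omega$ of order at most four are bounded by $M=C\tau^{-5}$. By A4,
$$M^2=o(\ell),\qquad\ell=N^{o(1)},\qquad\kappa=N^{1/3+o(1)}.$$
Put $z_j=z(Y_j)$ and
$$W_j^*(\gamma)=I(D_j\le2)\{\omega(z_j,\gamma)+\omega'(z_j,\gamma)(Z_j-z_j)\},\qquad\Delta_j=W_j-W_j^*.$$

**Lemma S1.** *Let $\phi$ be the constant 1 or a component of $\boldsymbol q$, and let $\phi_j=\phi(Y_j)$. Then*
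$$\text{(a)}\ \ \sum_j\phi_j^2\sup_{\gamma\in\Gamma}\{\Delta_j(\gamma)^2+\dot\Delta_j(\gamma)^2\}=o_P(N),\qquad\text{(b)}\ \ \sum_j\phi_j\Delta_j(\gamma^*)=o_P(\sqrt N).$$

*Proof.* Let $\mathcal Y$ be generated by the outcomes, the indicators $I(D_j\le2)$ and the tie-breaking. Given $\mathcal Y$, the blocks are fixed, and the $Z_j$ of the early respondents are independent Bernoulli$(z_j)$ variables.

Let $\Phi$ be the sum of $\max_j|\phi_j|$ and the total variation of $\phi$ along the sorted sample. By A3, $\Phi=O_P(N^\epsilon)$ for every $\epsilon>0$, and $\sum_j(|\phi_j|+\phi_j^2)=O_P(N)$. At most $2\kappa$ early respondents lie outside regular blocks. They contribute at most $C\kappa M^2\Phi^2$ to (a) and $C\kappa M\Phi$ to (b), which is negligible. Sums over $B$ below are over regular blocks.

Let $d_B$ be the range of the $z_j$ over $B$. Let $o_B$ be their range over the window formed by $B$ and its $\kappa$ predecessors. The windows fall into $\kappa/\ell+1$ families, each consisting of disjoint windows. Thus $\sum_Bd_B^p\le C$ and $\sum_Bo_B^p\le C\kappa/\ell$. There are at most $N/\ell$ blocks, so Hölder's inequality gives
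$$\ell\sum_Bd_B^2\le CN(\ell/N)^{2/p},\qquad\ell\sum_Bo_B^r\le CN(\kappa/N)^{r/p}\quad(r=2,3). \tag{7}$$
For $t_B=\max_{j\in B}|z_j-\hat z_B|$, the fourth-moment bound for a mean of independent bounded variables gives
$$\mathbb E(t_B^r\mid\mathcal Y)\le C(o_B^r+\kappa^{-r/2})\quad(r=2,3). \tag{8}$$
By (7),
$$
Q_N:=M^2\sum_B(o_B^2+\ell^{-1})\sum_{j\in B}\phi_j^2\le CM^2\Phi^2N(\kappa/N)^{2/p}+\frac{M^2}\ell\sum_j\phi_j^2=o_P(N). \tag{9}
$$

*Part (a).* For $j\in B$, uniformly in $\gamma$,
$$|\Delta_j|+|\dot\Delta_j|\le CM(t_B+|\bar Z_j-\hat z_B|).$$
Given $\mathcal Y$, the square of the right side has expectation at most $CM^2(o_B^2+\ell^{-1})$. Part (a) follows from (9) and Markov's inequality.

*Part (b): the martingale term.* Fix $\gamma=\gamma^*$ and write $X_B=\sum_{j\in B}\phi_j\Delta_j$. Let $\mathcal F_B$ be generated by $\mathcal Y$ and the $Z$'s preceding $B$. Put $\varepsilon_j=Z_j-z_j$, and let $\bar z_j$ and $\bar\varepsilon_j$ denote means over $B\setminus\{j\}$. Then
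$$
\Delta_j-\mathbb E(\Delta_j\mid\mathcal F_B)=\{\omega'(\hat z_B)-\omega'(z_j)\}\varepsilon_j+\tfrac12\omega''(\hat z_B)\{(\bar z_j-\hat z_B)\varepsilon_j+(z_j-\hat z_B)\bar\varepsilon_j+\varepsilon_j\bar\varepsilon_j\}.
$$
Multiply by $\phi_j$ and sum over $B$. The terms linear in the $\varepsilon$'s have conditional variance at most $CM^2t_B^2\sum_{j\in B}\phi_j^2$. The quadratic term is $\frac12\omega''(\hat z_B)$ times
$$(\ell-1)^{-1}\sum_{j<l}(\phi_j+\phi_l)\varepsilon_j\varepsilon_l.$$
The summands here are uncorrelated, so the quadratic term has conditional variance at most $CM^2\ell^{-1}\sum_{j\in B}\phi_j^2$.

The variables $X_B-\mathbb E(X_B\mid\mathcal F_B)$ are martingale differences. By (8), their sum has second moment at most $CQ_N$ given $\mathcal Y$. It is therefore $o_P(\sqrt N)$.

*Part (b): the bias term.* Taylor expansion of $\omega(z_j)$ about $\hat z_B$ gives
$$\mathbb E(\Delta_j\mid\mathcal F_B)=\tfrac12\omega''(\hat z_B)(z_j-\hat z_B)(\bar z_j-z_j)+O(Mt_B^3).$$
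Since $\sum_{j\in B}(\bar z_j-z_j)=0$, we may subtract from $\phi_j(z_j-\hat z_B)$ its value at the first unit of $B$. If $\Phi_B$ is the range of the $\phi_j$ over $B$, this gives
$$\Big|\sum_{j\in B}\phi_j(z_j-\hat z_B)(\bar z_j-z_j)\Big|\le\ell d_B(\Phi d_B+\Phi_B).$$
Now $d_B\le1$ and $\sum_B\Phi_B\le\Phi$. By (7) and (8), the expectation of $\sum_B|\mathbb E(X_B\mid\mathcal F_B)|$ given $\mathcal Y$ is at most
$$CM\Big\{\Phi N(\ell/N)^{2/p}+\Phi N(\kappa/N)^{3/p}+\ell\Phi+\kappa^{-3/2}\sum_j|\phi_j|\Big\}.$$
The first three terms contribute $O_P(N^{1-2/p+\epsilon})$ for every $\epsilon>0$, and $1-2/p<1/2$. The last contributes $O_P(M\ell^{-3/2}\sqrt N)=o_P(\sqrt N)$. ∎

**Lemma S2.** *We have $\sum_j(\boldsymbol V_j-\boldsymbol V_j^\circ)=o_P(\sqrt N)$ and $\sum_j\|\boldsymbol V_j-\boldsymbol V_j^\circ\|^2=o_P(N)$.*

*Proof.* By (3), $z-\gamma^*(1-z)\ge\pi_1/(1+\gamma^*)$. By A4, with probability tending to one, the truncation is inactive at every $(z_j,\gamma^*)$. On that event, differentiation gives $W_j^*(\gamma^*)=W_j^\circ$ and, with $u_j=u(Y_j)$,
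$$\dot W_j^*(\gamma^*)=-\frac{u_j+2\gamma^*}{u_j^3}I(D_j=1)+\frac{2(u_j+\gamma^*)^2}{u_j^3}I(D_j=2).$$
The right side has conditional mean $\nu(Y_j)$ by (3). Both it and $W_j^\circ$ have bounded moments by A3.

Put $P_\phi(\gamma)=N_i^{-1}\sum_j\phi_jW_j(\gamma)$, and define $P_\phi^*$ similarly from the $W_j^*$. Lemma S1 and the Cauchy–Schwarz inequality give $\sup_\Gamma|\dot P_\phi-\dot P_\phi^*|=o_P(1)$ and
$$P_\phi(\gamma^*)=N_i^{-1}\sum_j\phi_jW_j^\circ+o_P(N^{-1/2}),\qquad\dot P_\phi(\gamma^*)=\mathbb E(\phi\nu)+o_P(1). \tag{10}$$

We next locate $\hat\gamma$. The $W_j^*$ are independent, and their first two derivatives are bounded by $CM$. Hence
$$\sup_\Gamma|\dot P_1^*-\mathbb E\dot P_1^*|\le|\dot P_1^*(\gamma^*)-\mathbb E\dot P_1^*(\gamma^*)|+\int_\Gamma|\ddot P_1^*-\mathbb E\ddot P_1^*|\,d\gamma=O_P(MN^{-1/2}).$$
Since $\psi$ is decreasing and $\psi\ge1$ on $(-\infty,1]$, we have $\dot\omega\ge(1-z)^2$. For all $\gamma\in\Gamma$, therefore,
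$$\mathbb E\dot P_1^*(\gamma)\ge\mathbb E\{\rho(1-z)^2\}\ge\Pr(D=2)^2.$$
The same lower bound holds for $\mathbb E\nu$, because $\nu\ge\rho(1-z)^2$.

With probability tending to one, $\dot P_1$ thus exceeds a positive constant on $\Gamma$. Also $P_1(\gamma^*)=1+O_P(N^{-1/2})$ by (10). By A1, $P_1(\hat\gamma)=1$ with probability tending to one, and $\hat\gamma-\gamma^*=O_P(N^{-1/2})$.

Since $|\ddot W_j|\le CM$, the second relation in (10) holds uniformly between $\gamma^*$ and $\hat\gamma$. Hence $\hat{\boldsymbol c}-\boldsymbol c=o_P(1)$. The mean value theorem, applied to $P_1$ and to each component of $P_{\boldsymbol q}$, gives
$$P_{\boldsymbol q}(\hat\gamma)=P_{\boldsymbol q}(\gamma^*)-\boldsymbol c\{P_1(\gamma^*)-1\}+o_P(N^{-1/2}).$$
When $P_1(\hat\gamma)=1$, the left side is the mean of the $\boldsymbol V_j$. By (10), the right side is the mean of the $\boldsymbol V_j^\circ$ up to $o_P(N^{-1/2})$. This proves the first claim.

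The second follows from Lemma S1(a), the consistency of $\hat{\boldsymbol c}$, and $|W_j(\hat\gamma)-W_j(\gamma^*)|\le CM|\hat\gamma-\gamma^*|=o_P(1)$. ∎

*Proof of Theorem 1.* By passing to subsequences, we may assume that each $\Sigma_i$ converges to a positive definite matrix. Let $\bar{\boldsymbol V}_i$ be the mean of the $\boldsymbol V_{ij}$. The $\boldsymbol V_{ij}^\circ$ have bounded fourth moments, so Lemma S2 and Lyapunov's theorem give three facts:

- the vectors $\sqrt{N_i}\,\Sigma_i^{-1/2}(\bar{\boldsymbol V}_i-\boldsymbol\mu_i)$ converge to independent standard normal vectors;
- the sample covariance of the $\boldsymbol V_{ij}$ is $\Sigma_i+o_P(1)$;
- $\max_j\|\boldsymbol V_{ij}\|=o_P(\sqrt N)$.

Fix $A>0$. Uniformly over $\|\boldsymbol\mu-\bar{\boldsymbol V}_i\|\le AN^{-1/2}$ and bounded $\boldsymbol x$, Taylor expansion gives
$$2\sum_j\log\{1+N_i^{-1/2}\boldsymbol x^\top(\boldsymbol V_{ij}-\boldsymbol\mu)\}=2\sqrt{N_i}\,\boldsymbol x^\top(\bar{\boldsymbol V}_i-\boldsymbol\mu)-\boldsymbol x^\top\Sigma_i\boldsymbol x+o_P(1).$$
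The left side is concave in $\boldsymbol x$. With probability tending to one, it therefore has an interior maximiser in a fixed ball. By Lagrange duality, its maximum is $\mathcal E_i(\boldsymbol\mu)$. Uniformly over the same $\boldsymbol\mu$,
$$\mathcal E_i(\boldsymbol\mu)=N_i(\bar{\boldsymbol V}_i-\boldsymbol\mu)^\top\Sigma_i^{-1}(\bar{\boldsymbol V}_i-\boldsymbol\mu)+o_P(1). \tag{11}$$
The function $\mathcal E_i$ is convex, nonnegative and zero at $\bar{\boldsymbol V}_i$. By (11), with probability tending to one, it is at least $A^2/C$ whenever $\|\boldsymbol\mu-\bar{\boldsymbol V}_i\|\ge AN^{-1/2}$. Here $C$ does not depend on $A$.

If $\delta_N^2\to\infty$, the balls of radius $AN^{-1/2}$ about the $\bar{\boldsymbol V}_i$ have no common point with probability tending to one. Since $A$ is arbitrary, $R_N\to\infty$ in probability.

If $\delta_N^2\to\delta^2<\infty$, the $\bar{\boldsymbol V}_i$ are within $O_P(N^{-1/2})$ of each other. Then $R_N=O_P(1)$, and the minimisation is confined to an $O_P(N^{-1/2})$ neighbourhood of them. By (11),
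$$R_N=\min_{\boldsymbol\mu}\sum_iN_i(\bar{\boldsymbol V}_i-\boldsymbol\mu)^\top\Sigma_i^{-1}(\bar{\boldsymbol V}_i-\boldsymbol\mu)+o_P(1).$$
The minimum is the squared length of the projection of the stacked vector $(\sqrt{N_i}\,\Sigma_i^{-1/2}\bar{\boldsymbol V}_i)_i$ on a subspace of dimension $Gq$. The projection of $(\sqrt{N_i}\,\Sigma_i^{-1/2}\boldsymbol\mu_i)_i$ has squared length $\delta_N^2$. The limit is therefore $\chi^2_{Gq}(\delta^2)$. Under $H_0$, $\delta_N^2=0$. ∎

### S2. Proofs of Proposition 1 and Theorem 3(a)

We use the convention $s\le t/(4t+1)$ of Section 3. On $\mathcal P(s,t,L)$, the functions $a,b,u,w,v$ lie between two positive constants. Since $s<\min(t,1)$, the functions $a$ and $b$ are uniformly $s$-Hölder. All stochastic orders in this section are uniform over the class.

*Proof of Proposition 1.* Let a subscript $K$ denote averaging over the $K$ cells. The mean of $[ab]$ has density
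$$ab-(a-a_K)(b-b_K)=ab+O(K^{-2s}),$$
and similarly for $[aa]$. By (5),
$$a^2+(1-\tilde\gamma)ab-\tilde f(a-\tilde\gamma b)=(f-\tilde f)(a-\tilde\gamma b)+(\tilde\gamma-\gamma)vw.$$
Thus $\mathbb EH$ has density $f+(\tilde\gamma-\gamma)\hat v+\mathrm{Rem}$, where
$$\mathrm{Rem}=(f-\tilde f)\Big(\frac{a-\tilde\gamma b}{\hat w}-1\Big)+(\tilde\gamma-\gamma)\Big(\frac{vw}{\hat w}-\hat v\Big)+O(K^{-2s}).$$
Since $K^{-2s}\le e$, we have $\|\mathrm{Rem}\|_2\le C\{(\eta+d)d+e\}$. From (6) and $\int f=1$,
$$\mathbb E\gamma^+=\gamma-\frac{\int\mathrm{Rem}}{\int\hat v},\qquad\mathbb Ef^+=\Pi_J\Big(f+\mathrm{Rem}-\hat v\,\frac{\int\mathrm{Rem}}{\int\hat v}\Big).$$
Taylor's theorem gives $\|\Pi_Jf-f\|_2\le CJ^{-t}\le Ce$. This proves the bias bound.

For the variance, note that $\mathbb E\{b''(y)^2\}\le C(1+K/N)$. Conditioning on the second subsample gives
$$
\operatorname{Var}\Big(\int\phi b''\,dA'\Big)\le\frac CN\,\mathbb E\int\phi^2(b'')^2a+\operatorname{Var}\Big\{\int(\phi a)_K\,dB''\Big\}\le C\Big(\frac1N+\frac K{N^2}\Big)\|\phi\|_2^2 .
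$$
Since $\int\phi a'b''\,dy=\int\phi_Kb''\,dA'$, every quadratic term of $\int\phi\,dH$ has this form, with a test function of norm at most $C\|\phi\|_2$. The linear terms have variance at most $C\|\phi\|_2^2/N$. Finally, for $\|\phi\|_2\le1$, each of $\gamma^+$ and $\int\phi f^+$ is a constant plus $\int\phi^\dagger\,dH$ for some $\phi^\dagger$ with $\|\phi^\dagger\|_2\le C$. ∎

*Proof of Theorem 3(a).* We first check that
$$e_N=O(\eta_N),\qquad\eta_N^4=o(r_N),\qquad\eta_Ne_N=o(r_N). \tag{12}$$
The first relation follows from $S>T$, and the second from $4/(2+4S)>1/(1+S+T)$. The third follows from two strict inequalities. Strict convexity of $1/x$ and $S\ne T$ give
$$\frac1{2+4S}+\frac1{2+4T}>\frac1{1+S+T}.$$
Also,
$$\frac1{1+S+T}-\frac1{1+S+2T}\le\frac T{(1+S+T)^2}\le\frac1{4(1+S)}<\frac1{2+4S}.$$

*Step 1.* By Bernstein's inequality and Hölder continuity, the histograms have uniform error $O_P(\eta_N)$. So do the sub-densities of the selected triple. Both this triple and the true one satisfy $u=a/b-\gamma$ and $f=a+a/u$. Uniformly in $y$, therefore,
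$$f^{(0)}-f=(\gamma^{(0)}-\gamma)\frac a{uu^{(0)}}+O_P(\eta_N).$$
The left side integrates to zero, so $\gamma^{(0)}-\gamma=O_P(\eta_N)$. It follows that $f^{(0)}$, $\hat w$ and $\hat v$ have uniform error $O_P(\eta_N)$.

*Step 2.* At accuracy $e_N$, the definition of $e_N$ gives $J(1/N+K/N^2)\le Ce_N^2$. The range of $\Pi_J$ has dimension at most $CJ$, and truncation does not increase the error. By Proposition 1 and (12), the error $d$ is $O_P(\eta_N^2+e_N)$ after one update and $O_P(\eta_N^3+e_N)$ after two.

*Steps 3 and 4.* Condition on parts 1–5 of both samples. Then $\hat f_1-\hat f_0$ and $\check f_1-\check f_0$ are independent and identically distributed. Call their mean $\Delta$ and their covariance operator $\Omega$. By Proposition 1 and (12), there is a constant $C_1$ such that, with probability tending to one,
$$\|\Delta-(f_1-f_0)\|_2\le C_1r_N.$$
The rank of $\Omega$ is at most $Cr_N^{-4T}$. Because $S\ge1+T$, its norm is at most $C(1/N+K/N^2)\le Cr_N^{2+2T}$. Hence $\mathbb EU_N=\|\Delta\|_2^2$ and
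$$\operatorname{Var}(U_N)=\operatorname{tr}(\Omega^2)+2\langle\Delta,\Omega\Delta\rangle\le C(r_N^4+r_N^2\|\Delta\|_2^2).$$

Under $H_0$, $\|\Delta\|_2\le C_1r_N$. Chebyshev's inequality bounds the rejection probability by $\alpha/2+o(1)$ when $C_0$ is large. If $\|f_1-f_0\|_2\ge C_*r_N$, then $\|\Delta\|_2\ge(C_*-C_1)r_N$. For large $C_*$, the conditional acceptance probability is at most $4\operatorname{Var}(U_N)/\|\Delta\|_2^4\le\alpha/2$. ∎

### S3. Proofs of Theorem 2 and Theorem 3(b)

All models in this section have $\gamma_0=\gamma_1=1$ and no responses after the second attempt. A population is then specified by a density $f$ and a function $a$ with $0<a<f$, through
$$\pi_1=\pi_2=a/f,\qquad b=a-a^2/f.$$

We give each sample a Poisson$(2N)$ number of units. With probability tending to one, this yields at least $N_i$ units, from which a sample of the original size can be drawn. It therefore suffices to bound the total variation distance between a null mixture and an alternative mixture in the Poisson experiment. There, a sample consists of three independent objects: Poisson processes with intensities $2Na$ and $2Nb$, and a Poisson count of nonrespondents with mean $2N\{1-\int(a+b)\}$.

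Write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard inequalities $\mathrm{TV}^2\le\mathsf H^2\le\chi^2$ and the subadditivity of $\mathsf H^2$ over products. For Poisson processes with intensities $\Lambda$, $\Lambda'$ and $\bar\Lambda$, we also use
$$
\mathsf H^2(P_\Lambda,P_{\Lambda'})\le\int(\sqrt\Lambda-\sqrt{\Lambda'})^2,\qquad
\int\frac{dP_\Lambda\,dP_{\Lambda'}}{dP_{\bar\Lambda}}=\exp\int\frac{(\Lambda-\bar\Lambda)(\Lambda'-\bar\Lambda)}{\bar\Lambda}. \tag{13}
$$

The construction hides a change in $f$ in the variance of a rapidly oscillating response probability. Let $\zeta_l$ be independent uniform signs. For $y=(l+x)/K$, with $l$ an integer and $0\le x\le1$, put
$$\xi(y)=\frac{(1-x)\zeta_l+x\zeta_{l+1}}{\{(1-x)^2+x^2\}^{1/2}}.$$
Then $|\xi|\le\sqrt2$, and $\xi$ is $CK$-Lipschitz. At every $y$, $\mathbb E\xi(y)=0$ and $\mathbb E\xi(y)^2=1$.

For small $\epsilon>0$ and functions $1-2\epsilon\le f_*\le f\le1+2\epsilon$, set
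$$a=\tfrac12\Big\{1+\xi\sqrt{f/f_*-1}\Big\},\qquad b=a-a^2/f. \tag{14}$$
Since $\mathbb Ea^2=f/(4f_*)$, the means are $\bar a=1/2$ and $\bar b=1/2-1/(4f_*)$. They do not depend on $f$.

**Lemma S3.** *Let $I$ be an interval made of cells of length $1/K$. Let $P$ be the joint law of the two respondent processes on $I$ under (14), averaged over $\xi$. Let $P_*$ be their law under $(\bar a,\bar b)$. Then*
$$\chi^2(P,P_*)\le\exp(C|I|N^2\epsilon^2/K)-1,\qquad\operatorname{Var}\int_I(a+b)\le C|I|\epsilon/K.$$

*Proof.* We have $|a-\bar a|+|b-\bar b|\le C\sqrt\epsilon$. Integrals over nonadjacent cells are independent, which gives the variance bound.

Let $(a^\dagger,b^\dagger)$ be an independent copy of $(a,b)$. By (13), $1+\chi^2(P,P_*)=\mathbb E\exp(\sum_lX_l)$, where
$$X_l=2N\int_{l/K}^{(l+1)/K}\Big\{\frac{(a-\bar a)(a^\dagger-\bar a)}{\bar a}+\frac{(b-\bar b)(b^\dagger-\bar b)}{\bar b}\Big\}.$$
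There are $|I|K$ terms. Each has mean zero and is bounded by $CN\epsilon/K$. The even terms are mutually independent, and so are the odd terms. Separate the two groups by the Cauchy–Schwarz inequality and apply Hoeffding's lemma to each. ∎

The lemma also lets us discard the nonrespondent count. Replace it by an independent Poisson count with mean $2N\{1-\int(\bar a+\bar b)\}$, which does not depend on $f$. By (13) and the variance bound, this changes the mixture law in total variation by at most
$$C\sqrt{N\epsilon/K}. \tag{15}$$
The same bound holds if independent copies of $\xi$ are used on the intervals of a partition.

*Proof of Theorem 2.* Take $\epsilon=\theta_N$, $f_*=1-2\epsilon$ and $K=\lceil AN^2\epsilon^2\rceil$, where $A$ is a large constant. Sample 0 has the same law under both hypotheses. For sample 1 use (14), with $f=1$ under the null and $f\propto e^{\theta_Ny}$ under the alternative.

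For large $N$, both densities satisfy $|f-1|\le\epsilon$ and $|f'|\le2\epsilon$. Hence $\epsilon\le f/f_*-1\le4\epsilon$. It follows that $\pi_{11}=a/f$ is within $C\sqrt\epsilon$ of $1/2$ and is $C\sqrt\epsilon K$-Lipschitz. Thus $\|g_1\|_\infty\le1/\log N$ for large $N$, and
$$\mathcal V_p(\pi_{11})\le(C\sqrt\epsilon)^{p-1}\,C\sqrt\epsilon K\le CAN^2\epsilon^{2+p/2}=CAh^{2+p/2}.$$
With $L$ equal to the last constant, both priors are supported on $\mathcal G_N(L)$.

Since $p\ge4$, we have $K\ge Ah^2N$, so (15) tends to zero. By Lemma S3, both mixtures of respondent processes are within total variation $(e^{C/A}-1)^{1/2}$ of the same $P_*$. Choose $A$ so that twice this number is at most $\delta_0$. The prior average of the power then exceeds that of the size by at most $\delta_0+o(1)$, which proves the theorem. ∎

*Proof of Theorem 3(b).* Let $\vartheta$ be an infinitely differentiable function, compactly supported in $(0,1/2)$, with $0\le\vartheta\le1$ and $\vartheta\not\equiv0$. Put $\varphi(x)=\vartheta(x)^2-\vartheta(x-1/2)^2$. Let $\epsilon=cr_N$ for a small constant $c$, let $J=\lceil r_N^{-1/t}\rceil$, and let $\varphi_j(y)=\varphi(Jy-j+1)$. For $\sigma\in\{-1,1\}^J$, define
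$$f_\sigma=1+\epsilon\sum_{j=1}^J\sigma_j\varphi_j,\qquad f_*=1-\epsilon\sum_{j=1}^J|\varphi_j|.$$
Since $\epsilon J^t\le Cc$, the densities $f_\sigma$ satisfy the bounds of $\mathcal P(s,t,L)$ for small $c$.

Draw $\sigma$ uniformly. Under the null, take $(f_0,f_1)=(f_\sigma,f_\sigma)$. Under the alternative, take $(f_0,f_1)=(f_\sigma,f_{-\sigma})$, so that $\|f_1-f_0\|_2=2\epsilon\|\varphi\|_2$.

Let $P^\pm$ be the law of one sample's respondent processes on one of the $J$ intervals, when the sign there is $\pm1$. We choose the response mechanisms so that
$$\mathsf H^2(P^+,P^-)\le Cc^2J^{-1/2}. \tag{16}$$

*Case $s\ge t/(4t+1)$.* Take $g_0=g_1=0$, so that $a=f/2$ and $b=f/4$. The law of the nonrespondent counts does not depend on $\sigma$. By (13), $\mathsf H^2(P^+,P^-)\le CN\epsilon^2/J$. Since $Nr_N^2=r_N^{-1/(2t)}\le\sqrt J$, (16) holds.

*Case $s<t/(4t+1)$.* Here $S>1+T\ge2T$, where the last inequality uses $t\ge1/4$. Let $K$ be the least multiple of $J$ with $K\ge r_N^{-2S}$. Then $N\le K\le Cr_N^{-2S}$. Use (14), with independent copies of $\xi$ on the $J$ intervals and in the two samples.

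On the half of an interval where the perturbation is positive, $\sqrt{f_\sigma/f_*-1}$ equals $\sqrt{2\epsilon/f_*}$ times a rescaled copy of $\vartheta$. On the other half it is zero. It is therefore bounded by $C\sqrt\epsilon$, is $C\sqrt\epsilon J$-Lipschitz, and vanishes near the ends of each interval.

Consequently $g=\operatorname{logit}(a/f)$ is bounded by $C\sqrt\epsilon$ and is $C\sqrt\epsilon K$-Lipschitz. This gives
$$\|g\|_{C^s}\le C\sqrt\epsilon K^s\le C\sqrt c\le L$$
for small $c$. The quantity (15) tends to zero, so the nonrespondent counts may be discarded. Moreover,
$$\frac{N^2\epsilon^2}{JK}\le\frac{c^2r_N^{-2T}}J\le c^2J^{-1/2}.$$
Lemma S3, applied to $P^+$ and $P^-$ with their common $P_*$, now gives (16).

*Conclusion.* In both cases, the null and alternative mixtures are products over the $J$ intervals. On each interval, they are respectively
$$\tfrac12(P^+\otimes P^++P^-\otimes P^-)\quad\text{and}\quad\tfrac12(P^+\otimes P^-+P^-\otimes P^+).$$
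Let $\bar P=(P^++P^-)/2$, and write $dP^\pm=(1\pm\Delta)\,d\bar P$ with $|\Delta|\le1$. The two laws above have densities $1+\Delta\otimes\Delta$ and $1-\Delta\otimes\Delta$ with respect to $\bar P\otimes\bar P$. For $|x|\le1$,
$$x^2\le(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2.$$
Their squared Hellinger distance is therefore at most
$$2\Big(\int\Delta^2\,d\bar P\Big)^2\le2\,\mathsf H^4(P^+,P^-)\le Cc^4/J.$$

Summing over the intervals shows that the two mixtures are within total variation $Cc^2+o(1)$. Every test thus has risk at least $1-Cc^2-o(1)$ at separation $2c\|\varphi\|_2r_N$. Choose $c$ so that $Cc^2\le\alpha$, and put $c_*=2c\|\varphi\|_2$. ∎
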